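\documentclass[runningheads,envcountsame,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\spn}[1]{\|#1\|_{\mathrm{sp}}}

\begin{document}

\title{Budgeted Maximum Inner Product Search in an Unknown Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Hashing solves top-$k$ maximum inner product search (MIPS) with an error proportional to the Euclidean norms of the vectors, which can be far larger than every inner product.
We show that the Euclidean norm can be replaced by any norm that is curved with a power modulus in the sense of Pisier, and that the algorithm need not know this norm.
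The class contains the $\ell_p$ and Schatten-$p$ norms for $1<p<\infty$, all uniformly convex Banach lattices, and their subspaces and quotients.
Fix the curvature parameters and $\eps>0$.
If $n$ items and a batch of $n$ queries lie in the unit balls of some such norm and of its dual, a randomized algorithm answers all queries with additive error $\eps$ in time $\tO(n^{2-c})$.
Here $c>0$ is a constant, $d\le n^c$ is the dimension, and $k\le\sqrt n$.
The assumption can be stated on the matrix of inner products alone, and in that form it is sharp: under the Strong Exponential Time Hypothesis (SETH), no subpolynomial modulus suffices.
For non-negative vectors in a lattice geometry, a recursive form of wedge sampling also answers non-adaptive queries online, in sublinear amortized time and with no index built in advance.

\keywords{Budgeted Maximum Inner Product Search \and Sampling \and Normed Spaces}
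\end{abstract}

\section{Introduction}

In top-$k$ maximum inner product search (MIPS) we hold items $\bx_1,\dots,\bx_n\in\R^d$, and a query $\bq\in\R^d$ asks for the $k$ items with the largest \emph{scores} $\bx_i\cdot\bq$.
This is the retrieval step of a recommender system based on matrix factorization.
In the \emph{budgeted} version~\cite{Yu17,LP}, each query may use far fewer operations than a scan, and we want the most accurate answer within that limit.

Lorenzen and Pham~\cite{LP} identify a basic difficulty.
Locality-sensitive hashing (LSH) has a sublinear budget, but it separates two scores only if they differ by a noticeable fraction of $\|\bx\|_2\|\bq\|_2$.
In high dimensions even the top score is often tiny on that scale.
They turn instead to wedge sampling, which does not involve Euclidean norms.
Its guarantee needs non-negative inputs, and its budget is linear in $n$ whenever the average score is a constant fraction of the top score.

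The Euclidean scale is not part of the problem.
Every norm $E$ gives a bound $|\bx\cdot\bq|\le\|\bx\|_E\|\bq\|_{E^*}$, and a well-chosen norm can make this bound much tighter.
However, a factorization model outputs only coordinates.
It does not say which norm suits them, nor how to hash in that norm.
This paper studies the following question.

\medskip
\emph{In which geometries can MIPS be solved accurately on a sublinear budget per query, and must the algorithm be told the geometry?}
\medskip

We measure quality by additive error.
An answer of $k$ items is \emph{$\Delta$-accurate} if no omitted item scores more than $\Delta$ above a returned item.
Such an answer has perfect recall when the $k$th and $(k+1)$st scores differ by more than $\Delta$.
Our main result concerns a batch of $n$ queries, as in the matrix-product setting of~\cite{CL,Diamond}, where a sublinear budget per query means subquadratic total time.

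\subsection{Prior art on MIPS and its dependence on the geometry}

For the error $\eps\max_i\|\bx_i\|_2\max_l\|\bq_l\|_2$, LSH gives a polynomially sublinear budget~\cite{SL14,NS15,ALRW}.
For batches, fast matrix multiplication improves the dependence on $\eps$~\cite{Valiant,ACW}.
It also handles scores that are small relative to the Euclidean norms, if the wanted scores exceed the others by a \emph{polynomial} factor~\cite{Valiant,KKK,Chen}.
Sketching methods find the scores that are large relative to the norm of the whole score vector or matrix, or of its tail~\cite{Pagh,APRS,BFN}.
None of these guarantees covers a constant-factor gap when the Euclidean norms are large and many scores are comparable to the top one.

Some assumption is needed in that regime.
Under SETH, a constant-factor approximation of the largest score requires $n^{2-o(1)}$ time, even for Boolean vectors~\cite{ARW,Chen}.

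Work on other norms assumes that the norm is known.
Andoni, B{\l}asiok and Filtser~\cite{ABF} study the communication needed to estimate $\bx\cdot\bq$ for $\bx$ and $\bq$ in the unit balls of a norm and its dual.
They obtain $\tO(\eps^{-6}\log d)$ bits for symmetric norms.
For nearest neighbor search, efficient constant-factor approximations rest on explicit nonlinear maps, such as those for $\ell_p$ and Schatten-$p$~\cite{ANNRW1,ANNRW2,KNT}.
For general norms these papers give superconstant factors.
We know of no earlier subquadratic MIPS algorithm for the class of norms treated here, even when the norm is given.

\subsection{Our contribution}

We attach to the matrix $M$ of all scores a scale $\Gamma_\theta(M)$, for $\theta\in[0,1]$.
It does not depend on the coordinates.
It equals the largest absolute score at $\theta=0$, and it never exceeds the Euclidean scale.
Up to a constant, it is at most $\max_i\|\bx_i\|_E\max_l\|\bq_l\|_{E^*}$ for \emph{every} $\theta$-curved norm $E$.
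Our results are the following.

\begin{enumerate}
\item For fixed $\theta,\eps>0$, a batch of $n$ queries with entries of any sign can be answered with error $\eps\Gamma_\theta(M)$ in time $\tO(n^{2-c})$, for $d\le n^c$ and $k\le\sqrt n$ (Theorem~\ref{thm:main}).
Here $c=\Omega(\theta\sqrt\eps/\log(2/\eps))$.
One algorithm thus competes with all $\theta$-curved norms at once, and it sees only the coordinates.

\item Consequently, a batch of nearest neighbor queries has a constant-factor approximation in subquadratic time in every uniformly convex $\theta$-curved norm, given only by an oracle, for $d\le n^c$ (Corollary~\ref{cor:nn}).

\item For non-negative inputs that satisfy a lattice version of the assumption, recursive wedge sampling answers a non-adaptive sequence of $m\le n$ queries online, at an amortized cost of $\tO(nm^{-c})$ inner products each (Theorem~\ref{thm:online}).
This holds in every dimension and uses no fast matrix multiplication.

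\item Under SETH, the power in the definition of $\Gamma_\theta$ cannot be replaced by any subpolynomial function (Theorem~\ref{thm:hard}).
For Banach lattices we get a complete dichotomy: subquadratic time is possible for every fixed error exactly when the lattice does not contain the spaces $\ell_1^N$ uniformly (Corollary~\ref{cor:lattice}).
\end{enumerate}

The idea behind the first result is as follows.
In a curved geometry there is a nonlinear map to Euclidean space that nearly preserves all scores.
We cannot compute it, but we can learn a substitute from a sample.
A learned map is accurate only on \emph{most} pairs, and the top pairs may be exactly the exceptions.
We therefore learn a chain of maps of increasing accuracy that ends at $M$ itself.
An exceptional pair must be an outlier, by a polynomial factor, in the difference of two consecutive maps.
Such outliers can be listed with fast matrix multiplication.

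The results are asymptotic and the exponents are small.
For signed inputs we do not obtain a sublinear bound for a single query.

\section{Notation and Preliminaries}

The items $\bx_i$ and queries $\bq_l$ are the rows of matrices $\mathbf X$ and $\mathbf Q$, and $M=\mathbf X\mathbf Q^T$.
We write $|u|$ for Euclidean length.
The notation $\tO$ hides powers of $\log n$ and constants that depend on fixed parameters such as $\theta$ and $\eps$, and $n$ is assumed large in terms of these.
``With high probability'' (whp) means with probability $1-n^{-\beta}$ for any desired constant $\beta$.
Upper bounds count operations on real numbers.
Lower bounds concern randomized word-RAM algorithms, and SETH is assumed for such algorithms.

For $a\times b$ matrices we use the normalized quantities
\[
\ip WA=\frac1{ab}\sum_{i,l}W_{il}A_{il},\qquad
\|W\|_1=\frac1{ab}\sum_{i,l}|W_{il}|,\qquad
\spn W=\frac{\|W\|_{\mathrm{op}}}{\sqrt{ab}},
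\]
and $\|W\|_2=\ip WW^{1/2}$.
A factorization $A_{il}=u_i\cdot v_l$ has \emph{mean norm} at most $K$ if the averages of $|u_i|^2$ and of $|v_l|^2$ are both at most $K$.
By Cauchy--Schwarz, it then satisfies
\begin{equation}\label{eq:cs}
\ip WA\le K\spn W\qquad\text{for all }W.
\end{equation}
It has \emph{norm} at most $R$ if $|u_i||v_l|\le R$ for all $i,l$.
After rescaling, its mean norm is then at most $R$ too.

\subsection{The Scale of a Score Matrix}

\begin{definition}
For $\theta\in[0,1]$, let $\Gamma_\theta(M)$ be the least $\Gamma$ such that
\[
\ip W{M'}\le\Gamma\,\|W\|_1^{1-\theta}\,\spn W^{\theta}
\]
for every submatrix $M'$ of $M$ and every matrix $W$ of the same shape.
\end{definition}

\begin{lemma}\label{lem:scale}
\begin{enumerate}
\item[(a)] $\Gamma_0(M)=\max_{i,l}|M_{il}|$, and $\Gamma_0\le\Gamma_\theta\le\Gamma_0^{1-\theta}\Gamma_1^\theta$.
\item[(b)] Every submatrix $M'$ has a factorization of mean norm at most $\sqrt d\,\|M'\|_2$. If $M'$ is $b\times b$, it can be computed in $O(bd^2)$ time.
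\item[(c)] $\Gamma_1(M)\le\sqrt d\,\Gamma_0(M)$ and $\Gamma_1(M)\le\max_i|\bx_i|\max_l|\bq_l|$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take $1\times1$ submatrices for the lower bound.
For the upper bound use $\ip W{M'}\le\min(\Gamma_0\|W\|_1,\Gamma_1\spn W)$.
For (b), apply Gram--Schmidt to the columns of the item matrix of $M'$.
This gives $M'=UV^T$, where $U$ has at most $d$ orthogonal columns, each of mean square~$1$.
The average of $|u_i|^2$ is at most $d$, and the average of $|v_l|^2$ is $\|M'\|_2^2$.
Rescale $U$ and $V$ to balance the two.
Part (c) follows from~\eqref{eq:cs}. \qed
\end{proof}

\subsection{Curved Norms}

A normed space $E$ is \emph{$\theta$-curved with constant $C$} if the following holds for all measures $\mu,\nu$ on finite sets.
Whenever $\mathsf T:L_2(\mu)\to L_2(\nu)$ is a contraction on both $L_1$ and $L_\infty$, its extension to $E$-valued functions satisfies
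\[
\|\mathsf T:L_2(\mu;E)\to L_2(\nu;E)\|\le C\,\|\mathsf T:L_2(\mu)\to L_2(\nu)\|^\theta .
\]
This is the power-type case of the uniformly curved spaces of Pisier~\cite{Pisier10}.
We use these known facts.
\begin{itemize}
\item A complex interpolation space $[E_0,H]_\theta$ with $H$ a Hilbert space is $\theta$-curved with $C=1$, and the property passes to subspaces and quotients~\cite{Pisier10}.
This covers $L_p$ and Schatten-$p$ for $1<p<\infty$, with $\theta=2\min(1/p,1-1/p)$.
\item A space \emph{contains the $\ell_1^N$ uniformly} if for every $N$ it has a subspace $2$-isomorphic to $\ell_1^N$. Uniformly convex spaces do not.
If a Banach lattice does not, then it and its dual are $p$-convex for some $p>1$~\cite[Sect.~1.f]{LT}, and it is $\theta$-curved for some $\theta>0$~\cite{Pisier79,Pisier10}.
\end{itemize}

Call $M$ \emph{$E$-bounded} if $M_{il}=f_l(e_i)$ for some $e_i$ in the unit ball of $E$ and some $f_l$ in the unit ball of $E^*$.
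These vectors need not be related to the coordinates in which $M$ is given.

\begin{lemma}\label{lem:curved}
If $E$ is $\theta$-curved with constant $C$ and $M$ is $E$-bounded, then $\Gamma_\theta(M)\le2C$.
\end{lemma}

\begin{proof}
Submatrices are also $E$-bounded, so let $M$ and $W$ be $a\times b$.
Scale $W$ so that $\sum|W_{il}|=1$, and put $\lambda=\spn W/\|W\|_1=\sqrt{ab}\,\|W\|_{\mathrm{op}}$.
We must show that $\sum W_{il}M_{il}\le2C\lambda^\theta$.
Define
\[
\mu_i=\frac1a+\sum_l|W_{il}|,\qquad
\nu_l=\frac1b+\sum_i|W_{il}|,\qquad
(\mathsf Tg)(l)=\frac1{\nu_l}\sum_iW_{il}\,g(i).
\]
Both measures have mass $2$, and $\mathsf T$ is a contraction on $L_1$ and $L_\infty$.
Its $L_2$ norm is the operator norm of $(W_{il}/\sqrt{\mu_i\nu_l})$, which is at most $\lambda$ because $\mu_i\ge1/a$ and $\nu_l\ge1/b$.
Hence
\[
\sum_{i,l}W_{il}M_{il}=\sum_l\nu_l\,f_l\big((\mathsf Te)(l)\big)\le\sqrt2\cdot C\lambda^\theta\cdot\sqrt2 .\tag*{\qed}
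\]
\end{proof}

\subsection{Screening and Ranking}

Like the methods in~\cite{LP}, our algorithms first \emph{screen} for candidates and then \emph{rank} them by exact score.
The next lemma tells screening what to look for.

\begin{lemma}\label{lem:threshold}
Let $n^{-1/4}\le\zeta\le1$ and $k\le\sqrt n$.
Sample each item with probability $2\lceil\sqrt n\rceil/(\zeta n)$.
For a fixed query $\bq_l$, let $t_l$ be the $\lceil\sqrt n\rceil$th largest score in the sample.
With probability $1-e^{-\Omega(\sqrt n)}$, the sample has size $O(\sqrt n/\zeta)$ and at most $\zeta n$ items score above $t_l$.
If a candidate set contains the sample and every item of score at least $t_l+\Delta$, then its best $k$ items form a $\Delta$-accurate answer.
\end{lemma}

\begin{proof}
By the Chernoff bound, the sample has the stated size and contains at least $\lceil\sqrt n\rceil$ of the $\lceil\zeta n\rceil$ best items.
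For the last claim, every returned item scores at least $t_l$, and every non-candidate scores less than $t_l+\Delta$. \qed
\end{proof}

\section{Budgeted Top-$k$ MIPS on General Inputs}

This section proves the main result.

\begin{theorem}\label{thm:main}
Fix $\theta,\eps\in(0,1]$.
There is $c=\Omega(\theta\sqrt\eps/\log(2/\eps))$ and a randomized algorithm with the following property.
Given only $n$ items and $n$ queries in $\R^d$ with $d\le n^c$, and a number $k\le\sqrt n$, it runs in time $\tO(n^{2-c})$ and whp returns an $\eps\Gamma_\theta(M)$-accurate answer to every query.
In particular, the error is at most $2C\eps$ whenever $M$ is $E$-bounded for some $\theta$-curved space $E$ with constant $C$.
\end{theorem}

We first give a learning step and a screening step, and then combine them.

\subsection{Learning a Euclidean Representation}

The learning step is the Frank--Wolfe method on a trace-norm ball~\cite{Jaggi}, with sampled gradients, as used in matrix completion.

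\begin{lemma}\label{lem:learn}
Let $M'$ be a $b\times b$ submatrix of $M$, let $\delta,\zeta\in(0,1/2]$, and put $K=\delta^{-1/\theta}$.
In time $\tO(bd\,(K/\zeta)^{O(1)})$ we can compute a factorization of a matrix $A$, of dimension $(K/\zeta)^{O(1)}$ and mean norm at most $K$.
If $\Gamma_\theta(M)\le1$, then whp $|A_{il}-M'_{il}|\le2\delta$ for all but $\zeta b^2$ entries.
The exponents $O(1)$ are absolute constants.
\end{lemma}

\begin{proof}
Let $\varphi$ be the even function with $\varphi(0)=0$ and $\varphi'(y)=\min(1,\max(0,y-\delta))$ for $y\ge0$.
It is convex, and $\varphi'$ is $1$-Lipschitz and bounded by $1$.
Let $\Phi(A)$ be the average of $\varphi(A_{il}-M'_{il})$, and let $G_{il}=\varphi'(A_{il}-M'_{il})$.

Put $\alpha=\zeta\delta^2/(12K^2)$ and $\eta=\alpha K$.
Start from $A=0$ and repeat the following $T=\lceil\alpha^{-1}\ln(2/(\zeta\delta^2))\rceil$ times.
Find vectors $u,v\in\R^b$ of mean square $1$ with
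\begin{equation}\label{eq:oracle}
\ip G{uv^T}\le-\spn G+\eta,
\end{equation}
and replace $A$ by $(1-\alpha)A+\alpha Kuv^T$.
At all times $A=K\sum_tw_tu_tv_t^T$ with $w_t\ge0$ and $\sum_tw_t\le1$.
So $A$ has a factorization of dimension at most $T$ and mean norm at most $K$, and $\|A\|_2\le K$.

To achieve~\eqref{eq:oracle}, keep each entry of $G$ with probability $\pi=\min(1,C'\log n/(\eta^2b))$, for a large constant $C'$, and divide it by $\pi$.
Call the result $\hat G$.
The matrix Bernstein inequality~\cite{Tropp}, with variance at most $b/\pi$ and summands of norm at most $1/\pi$, gives $\spn{\hat G-G}\le\eta/4$ whp.
In particular $\spn{\hat G}\le2$.
The power method with a random start~\cite{KW} finds $u,v$ with $\ip{\hat G}{uv^T}\le-(1-\eta/8)\spn{\hat G}$ whp in $\tO(1/\eta)$ iterations.
This implies~\eqref{eq:oracle}.
The matrix $\hat G$ has $\tO(b/\eta^2)$ nonzero entries, each computed in $O(d+T)$ time, so the time bound follows.

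Now assume $\Gamma_\theta(M)\le1$.
For every $W$,
\begin{equation}\label{eq:split}
\ip W{M'}\le(\delta\|W\|_1)^{1-\theta}(\delta^{1-1/\theta}\spn W)^\theta\le\delta\|W\|_1+K\spn W .
\end{equation}
Since $\varphi$ is convex and vanishes on $[-\delta,\delta]$, we have $\varphi(y)\le y\varphi'(y)-\delta|\varphi'(y)|$.
Average this over the entries and apply~\eqref{eq:split} with $W=-G$:
\[
\Phi(A)\le\ip GA-\ip G{M'}-\delta\|G\|_1\le\ip GA+K\spn G .
\]
By~\eqref{eq:oracle}, the direction $D=Kuv^T-A$ therefore satisfies $\ip GD\le-\Phi(A)+K\eta$.
Also $\|D\|_2\le2K$, so
\[
\Phi(A+\alpha D)\le\Phi(A)+\alpha\ip GD+\tfrac12\alpha^2\|D\|_2^2\le(1-\alpha)\Phi(A)+3\alpha^2K^2 .
\]
We have $\Phi(0)\le1/2$ because $|M_{il}|\le1$.
Hence the final value is at most $e^{-\alpha T}/2+3\alpha K^2\le\zeta\delta^2/2$.
An entry with error above $2\delta$ has loss above $\delta^2/2$, so there are at most $\zeta b^2$ of them. \qed
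\end{proof}

\subsection{Screening with a Polynomial}

The screening step follows the amplify-and-aggregate method of Valiant~\cite{Valiant} and of Karppa, Kaski and Kohonen~\cite{KKK}, with the random features of~\cite{KarKarnick}.
Write $F^{\circ L}$ for the entrywise power.
A \emph{polynomial of weight at most $\Lambda$} is a matrix
\[
P=\sum_{e=1}^Ha_eF_e^{\circ L_e}\qquad\text{with}\qquad\sum_{e=1}^H|a_e|(2R_e)^{L_e}\le\Lambda,
\]
where each $F_e$ is given by a factorization of norm at most $R_e$.
All entries of $P$ are at most $\Lambda$ in absolute value.

\begin{lemma}\label{lem:screen}
Let $P$ be a $b\times b$ polynomial of weight at most $\Lambda$ with non-negative entries.
Suppose that it has $H$ terms, degrees at most $L$, and factorizations of dimension at most $T$.
Let $s$ divide $b$, let $N=\lceil64s^4\Lambda^2\rceil$, and assume $HN\le(b/s)^{0.17}$.
In time $\tO(b^2/s^2+bHNLT)$ we can compute a family of $s\times s$ blocks that whp covers all entries with $P_{il}\ge1$ and has at most $4\sum_{i,l}P_{il}$ members.
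\end{lemma}

\begin{proof}
For a random sign vector $g$ we have $\Ex(g\cdot u)(g\cdot v)=u\cdot v$ and $\Ex(g\cdot u)^2(g\cdot v)^2\le3|u|^2|v|^2$.
Let $u_i^e,v_l^e$ be the factorization of $F_e$.
With independent sign vectors $g_{e,j}$, the variable
\[
Z_{il}=\sum_ea_e\prod_{j=1}^{L_e}(g_{e,j}\cdot u_i^e)\prod_{j=1}^{L_e}(g_{e,j}\cdot v_l^e)
\]
has mean $P_{il}$.
By Minkowski's inequality, its second moment is at most $\Lambda^2$.

Divide the matrix into $s\times s$ blocks.
The sum of $Z$ over a block has variance at most $s^4\Lambda^2$.
So the average of $N$ independent copies is within $1/4$ of the sum of $P$ over the block, with probability at least $3/4$.
Each term of $Z$ is a row factor times a column factor.
Hence these averages, for all blocks together, form the product of a $(b/s)\times HN$ matrix and an $HN\times(b/s)$ matrix.
We build the two matrices in $O(bHNLT)$ time.
Coppersmith's algorithm multiplies $n'\times n'^{\,0.17}$ by $n'^{\,0.17}\times n'$ matrices in $O(n'^2\log^2n')$ operations~\cite{Coppersmith}, so the product takes $\tO(b^2/s^2)$ time.

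Take medians over $O(\log n)$ repetitions, and report the blocks whose estimate is at least $1/2$.
Whp every block with sum at least $1$ is reported, and every reported block has sum at least $1/4$. \qed
\end{proof}

\subsection{The Algorithm and Its Analysis}

We first describe a run for the scale $\Gamma_\theta(M)\le1$, shown in Algorithm~\ref{alg:main}.
The unknown scale is handled at the end.

\textbf{Parameters:}
For a small absolute constant $\kappa>0$, chosen below, set
\[
a=\frac{13\ln(24/\eps)}{\theta\sqrt\eps},\qquad
\Lambda=n^\kappa,\qquad\sigma=\Lambda^{-1/a},\qquad\zeta=\sigma/\Lambda,\qquad c=\frac\kappa{4a}.
\]
Thus $d\le n^c=\sigma^{-1/4}$.
Let $s$ be a power of two in $[\sigma^{-1/4},2\sigma^{-1/4}]$, and let $h=\lceil\log_{4/3}\sigma^{-1/2}\rceil$.
The accuracy levels are
\[
\delta_0=(\eps/24)^2,\qquad\delta_{r+1}=\delta_r^2,\qquad K_r=\delta_r^{-1/\theta}.
\]
Let $J$ be the first index with $K_J\ge\sqrt d$, so that $J=O(\log n)$.

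\begin{algorithm}[t]
\KwData{Matrices $\mathbf X,\mathbf Q$ and the parameters $\theta,\eps,k$.}
\KwResult{An $\eps$-accurate answer to every query, or an abort.}
Compute the thresholds $t_l$ of Lemma~\ref{lem:threshold}, and make the sample candidates for every query. Abort if some $|t_l|>1$.\\
Cover $M$ by four square submatrices whose order is a power of two in $(n/2,n]$. Give them depth $0$.\\
\ForEach{submatrix $M'$ of depth less than $h$}{
Abort if $\|M'\|_2>1$. Otherwise factor $A_J=M'$ by Lemma~\ref{lem:scale}(b).\\
\textbf{Learning:} For each $r<J$, compute $A_r$ by Lemma~\ref{lem:learn} with $\delta_r$ and $\zeta$.\\
Keep half of the rows and half of the columns, satisfying~\eqref{eq:trim}.\\
\textbf{Screening:} On the kept quadrant, apply Lemma~\ref{lem:screen} to the polynomial~\eqref{eq:P}. The entries of the reported blocks become candidates.\\
The other three quadrants become submatrices of the next depth.
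}
All entries of the submatrices of depth $h$ become candidates.\\
\textbf{Ranking:} Score all candidates and return the best $k$ for each query.
\caption{Top-$k$ MIPS at scale $1$}\label{alg:main}
\end{algorithm}

\textbf{The kept quadrant:}
Each $A_r$, for $0\le r\le J$, has a factorization $u_i^r\cdot v_l^r$ of mean norm at most $K_r$.
So $\sum_r2^{-r-1}|u_i^r|^2/K_r$ has average at most $1$ over the rows, and it is at most $2$ on at least half of them.
The same holds for the columns.
We can therefore keep half of the rows and half of the columns so that
\begin{equation}\label{eq:trim}
|u_i^r|^2,\ |v_l^r|^2\le2^{r+2}K_r\qquad(0\le r\le J).
\end{equation}

\textbf{The polynomial:}
On the kept quadrant define
\[
F_r=\frac{A_{r+1}-A_r}{4\sqrt{\delta_r}}\quad(0\le r<J),\qquad
Y_{il}=1+\frac{(A_0)_{il}-t_l-\eps/4}2 .
\]
Let $L_r$ be the least even positive integer with $\delta_r^{L_r/2}\le\sigma$.
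Let $\mathcal T_L$ be the Chebyshev polynomial of degree $L=\lceil\ln(4/\sigma)/\sqrt\eps\rceil$.
We use
\begin{equation}\label{eq:P}
P_{il}=\sigma\,\mathcal T_L(Y_{il})^2+\sum_{r<J}(F_r)_{il}^{L_r}\ \ge0 .
\end{equation}
The first term detects pairs that the coarsest map predicts to be good.
The other terms detect pairs on which that map is wrong.
Call a pair $(i,l)$ \emph{regular} if $|(A_r)_{il}-M_{il}|\le2\delta_r$ for all $r$.

\begin{lemma}\label{lem:P}
If the run has not aborted, the following hold on the kept quadrant.
\begin{enumerate}
\item[(a)] $P$ has weight at most $\Lambda$.
\item[(b)] If $M_{il}\ge t_l+\eps$, then $P_{il}\ge1$.
\item[(c)] If $(i,l)$ is regular and $-1\le M_{il}\le t_l$, then $P_{il}\le(J+1)\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Concatenate the factorizations of $A_{r+1}$ and $-A_r$.
By~\eqref{eq:trim} and $K_{r+1}=K_r^2$, the result has norm at most $2^{r+4}K_r^2$.
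This is at most $K_r^3$, because $2^{r+4}\le1/\delta_r\le K_r$.
So $F_r$ has norm at most $K_r^4/2$.
By the minimality of $L_r$ we have $\delta_r^{-L_r/2}\le1/(\sigma\delta_r)$.
Since $K_r<\sqrt d$ for $r<J$, the weight of $F_r^{\circ L_r}$ is at most
\[
K_r^{4L_r}\le\sigma^{-8/\theta}K_r^8\le\sigma^{-8/\theta}d^4\le\sigma^{-9/\theta}.
\]
The matrix $Y$ is factored by the vectors $(u_i^0,1)$ and $\frac12(v_l^0,\,2-t_l-\eps/4)$.
As $|t_l|\le1$ and $K_0\ge576$, this factorization has norm at most $3K_0$.
The absolute values of the coefficients of $\mathcal T_L^2$ sum to at most $(1+\sqrt2)^{2L}\le6^L$.
Also $L\le2\ln(1/\sigma)/\sqrt\eps$.
So the first term of $P$ has weight at most
\[
6^L(6K_0)^{2L}\le K_0^{3L}\le\sigma^{-12a/13}.
\]
Since $a>40/\theta$, the total is at most $\sigma^{-12a/13}+J\sigma^{-9/\theta}\le\sigma^{-a}=\Lambda$.

(b) If $|(F_r)_{il}|\ge1$ for some $r$, we are done.
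Otherwise, since $A_J=M'$,
\[
|M_{il}-(A_0)_{il}|\le4\sum_r\sqrt{\delta_r}\le\frac{4\sqrt{\delta_0}}{1-\sqrt{\delta_0}}\le\frac\eps4 .
\]
Then $Y_{il}\ge1+\eps/4$, and
$\mathcal T_L(Y_{il})\ge\frac12(1+\sqrt{\eps/2})^L\ge\frac12e^{L\sqrt\eps/2}\ge\sigma^{-1/2}$.

(c) Regularity gives $|(F_r)_{il}|\le\sqrt{\delta_r}$, so each term of the sum is at most $\sigma$.
It also gives $|(A_0)_{il}-M_{il}|\le\eps/4$.
With $-1\le M_{il}\le t_l\le1$, this puts $Y_{il}$ in $[-1,1]$, where $|\mathcal T_L|\le1$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
\emph{Choice of $\kappa$.}
The quantities $d$, $s$, $3^h$, $1/\zeta$ and $K_r$ for $r<J$ are at most $\Lambda^{O(1)}$, with absolute exponents.
Hence so are the dimensions of all factorizations and the numbers $H$, $N$ and $L$ in Lemma~\ref{lem:screen}.
Every submatrix has order at least $n/2^{h+1}$.
For a small enough absolute $\kappa$, the hypotheses of Lemmas~\ref{lem:threshold} and~\ref{lem:screen} therefore hold, and $c\le0.01$.
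Moreover, all work other than the matrix products and the ranking takes $n^{3/2}\Lambda^{O(1)}\le n^{1.9}$ time.

\emph{Correctness of a run.}
Every pair lies in a kept quadrant or in a submatrix of depth $h$.
By Lemma~\ref{lem:P}(a,b) and Lemma~\ref{lem:screen}, whp every pair with $M_{il}\ge t_l+\eps$ becomes a candidate, unless the run aborts.
The answers are then $\eps$-accurate by Lemma~\ref{lem:threshold}.
This argument does not assume $\Gamma_\theta(M)\le1$.

\emph{Time of a run.}
Assume now $\Gamma_\theta(M)\le1$.
Then $|M_{il}|\le1$, so neither test aborts the run.
Within each of the four initial submatrices the kept quadrants are disjoint.
So the orders $b$ of the processed submatrices satisfy $\sum b^2\le16n^2$.

By Lemma~\ref{lem:learn}, a submatrix of order $b$ has at most $J\zeta b^2$ irregular pairs.
By Lemma~\ref{lem:threshold}, at most $\zeta n^2$ pairs of $M$ have $M_{il}>t_l$.
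On pairs of these two kinds we use $P_{il}\le\Lambda=\sigma/\zeta$, and on all others Lemma~\ref{lem:P}(c).
The sum of all entries of all the polynomials is thus $\tO(\sigma n^2)$.

Screening therefore produces $\tO(s^2\sigma n^2)=\tO(\sqrt\sigma\,n^2)$ candidates.
Its matrix products take $\tO(n^2/s^2)=\tO(\sqrt\sigma\,n^2)$ time.
The submatrices of depth $h$ add at most $4(3/4)^hn^2\le4\sqrt\sigma\,n^2$ candidates.
Ranking costs $O(d)$ per candidate, so whp the run takes $\tO(d\sqrt\sigma\,n^2)=\tO(n^{2-c})$ time.
We abort any run that exceeds this bound.

\emph{The unknown scale.}
Compute $\|M\|_2$ from $\mathbf X^T\mathbf X$ and $\mathbf Q^T\mathbf Q$ in $O(nd^2)$ time. If it is zero, every answer is exact.
By Lemma~\ref{lem:scale}, $\|M\|_2\le\Gamma_\theta(M)\le n\sqrt d\,\|M\|_2$.
Run the algorithm on $M/g$ for $g=\|M\|_2,\,2\|M\|_2,\,4\|M\|_2,\dots$, and output the answers of the first run that does not abort.
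Whp this happens within $O(\log n)$ runs and with $g\le2\Gamma_\theta(M)$, and the answers are $\eps g$-accurate.
Replacing $\eps$ by $\eps/2$ gives the first claim, and Lemma~\ref{lem:curved} gives the second. \qed
\end{proof}

\textbf{Trade-off between accuracy and budget:}
For small $c/\theta$, a budget of $\tO(n^{1-c})$ per query buys the error $O((c/\theta)^2\log^2(\theta/c))\cdot\Gamma_\theta(M)$.
The algorithm also reports the bound $\eps g$, which is valid whp on every input.

\textbf{Comparison to Euclidean methods:}
Take items in the unit ball of $\ell_4^d$ and queries in the unit ball of $\ell_{4/3}^d$, so that $\Gamma_{1/2}\le2$.
Suppose that the items include the rows of $d^{-1/4}\mathbf H$, for a Hadamard matrix $\mathbf H$, and that the queries include the standard basis.
Testing with $W=\mathbf H$ gives $\Gamma_1\ge d^{1/4}$.
By Lemma~\ref{lem:scale}(c), the Euclidean scale is then at least $d^{1/4}$ \emph{in every basis}, so for large $d$ the Euclidean error bound exceeds all scores.
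Theorem~\ref{thm:main} gives error $2\eps$, even after an unknown change of basis.
On inputs that really are Euclidean, \cite{ACW} has a better dependence on $\eps$.

\subsection{Nearest Neighbors in a Black-Box Norm}

Let a norm on $\R^d$ be given by an oracle.
For $v\ne0$, the oracle returns $\|v\|$ and a functional $f$ of dual norm $1$ with $f(v)=\|v\|$.

\begin{corollary}\label{cor:nn}
Fix $\theta>0$, $C\ge1$ and $\eta\in(0,1/2]$.
Suppose that the norm is $\theta$-curved with constant $C$, and that unit vectors with $\|u+v\|\ge2-\eta$ satisfy $\|u-v\|\le1/2$.
There is $c'=c'(\theta,C,\eta)>0$ such that the following holds for $d\le n^{c'}$.
Given $n$ items and $n$ queries, we can whp find a $(4/\eta)$-approximate nearest item for every query, using $\tO(n^{2-c'})$ time and oracle calls.
\end{corollary}

\begin{proof}
Choose $\lceil\sqrt n\rceil$ random items as pivots.
For a query $\by$, let $\bo$ be the nearest pivot and $R=\|\by-\bo\|$. We may assume $R>0$.
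Call an item \emph{close} to $\by$ if its distance is less than $R$.
Whp each query has $\tO(\sqrt n)$ close items.

Let $R'$ be the power of $1.1$ with $R'\le R<1.1R'$.
Assign $\by$ to the \emph{shell} $(\bo,R')$, which consists of the items with $0.8R'\le\|\bx-\bo\|\le1.3R'$.
If this shell has fewer than $n^{0.9}$ items, scan it.
For each pivot an item lies in at most six shells, so there are $O(n^{0.6})$ larger shells.

Let $b=\lfloor n^{1/4}\rfloor$.
Split the items of each large shell randomly into blocks of size $b$, filling the last block with other random items of the shell.
Whp each block has $O(\log n)$ items close to any given query.
Split the queries of the shell into groups of size $b$, padding by repetition.
This gives $O(n^2/b^2)$ pairs of a block and a group in total.

Write $\hat\bx=(\bx-\bo)/\|\bx-\bo\|$, and let $f_\by$ be the oracle's functional for $\hat\by$.
For each pair of a block and a group, apply Theorem~\ref{thm:main} to the scores $f_\by(\hat\bx)$ with $\eps=\eta/(4C)$ and $k=\lfloor\sqrt b\rfloor$.
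The error is at most $\eta/2$.
For each query, output the nearest among its pivot and all scanned or returned items.
The cost is $\tO(n^{2-c/4}+dn^{1.9})$, which proves the time bound for small $c'$.

Let $\bx^*$ be a nearest item to $\by$.
If $\|\bx^*-\by\|\ge\eta R/4$, the pivot is good enough.
Otherwise $\bx^*$ lies in the shell of $\by$, and we are done if the shell is scanned.
If it is not, note that $\|\hat\bx^*-\hat\by\|\le2\|\bx^*-\by\|/R<\eta/2$, so $f_\by(\hat\bx^*)>1-\eta/2$.
Suppose that $\bx^*$ is not returned from its block.
Then each of the $k$ returned items has $f_\by(\hat\bx)>1-\eta$, hence $\|\hat\bx+\hat\by\|>2-\eta$ and $\|\hat\bx-\hat\by\|\le1/2$.
This gives $\|\bx-\by\|\le R/2+0.3R'<R$.
So the block has $k$ close items, a contradiction. \qed
\end{proof}

\section{Recursive Wedge Sampling for Online Queries}

We now take non-negative inputs, as in the analysis of~\cite{LP}, and let the queries arrive one at a time.
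For $p\ge1$ define
\[
Z_p=\max_{I,Q}\ \sum_{j=1}^d\Big(\frac1{|I|}\sum_{i\in I}x_{ij}^p\Big)^{1/p}\Big(\frac1{|Q|}\sum_{l\in Q}q_{lj}^p\Big)^{1/p},
\]
where $I$ and $Q$ range over nonempty sets of items and queries.
Then $Z_1$ is the largest score, and $Z_p\ge Z_1$.

A monotone norm on $\R^d$ is \emph{$p$-convex with constant $C$} if the coordinatewise $p$-mean of any vectors in its unit ball has norm at most $C$.
Suppose that the items and queries lie in the unit balls of a monotone norm and its dual, both $p$-convex with constant $C$.
Then $Z_p\le C^2$ directly from the definition.
As before, the algorithm is not told the norm.

\begin{theorem}\label{thm:online}
Fix $p\in(1,2]$ and $\eps\in(0,1]$, and put
\[
\theta=\tfrac12(1-1/p),\qquad g=1/(\eps\theta^2),\qquad c=\eps\theta/(2\ln g).
\]
Consider $n$ non-negative items and a sequence of $m\le n$ non-negative queries, chosen independently of the algorithm's random bits, with $Z_p\le1$.
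Given the items, $m$ and $k\le\sqrt n$, an algorithm answers each query before seeing the next.
Whp all answers are $2\eps$-accurate, and the expected total time, including preprocessing, is $\tO(dn\,m^{1-c})$.
\end{theorem}

\textbf{The algorithm:}
Like dWedge~\cite{LP}, it reads prefixes of sorted coordinate lists.
It chooses the prefixes at random and then recurses inside them, in a branching process similar to the Chosen Path method of Christiani and Pagh~\cite{CP}.

Let $L=\lfloor\theta\ln m/(2\ln g)\rfloor$ and $a_j=\max_ix_{ij}$, and drop the coordinates with $a_j=0$.
Since $Z_1\le1$, every query has $q_j\le1/a_j$.
For each multiple $\tau$ of $\eps$ in $(0,1]$, we use $O((L+1)\log n)$ independent random trees of depth $L$.
The children of a node are the points $(j,s,t)$ of an independent Poisson process of intensity $1/\tau$ on the region $0\le s<a_j$, $0\le t<1/a_j$.
The root holds all items.
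The child $(j,s,t)$ holds the items of its parent with $x_{ij}>s$.
A query moves from a node to each nonempty child with $q_j>t$.
The children of a node are built only when a query first reaches it.

For the query $\bq_l$, compute $t_l$ by Lemma~\ref{lem:threshold} with $\zeta=(\eps e^{-\eps})^L$.
Let $\tau$ be the least multiple of $\eps$ with $\tau\ge t_l+\eps$.
If $\tau\le1$, traverse the trees for $\tau$.
Rank the sample together with the items in all reached nodes of depth $L$.

\begin{proof}[of Theorem~\ref{thm:online}]
We have $1/\zeta\le g^L\le m^{\theta/2}\le n^{1/8}$.
So Lemma~\ref{lem:threshold} applies, and the sample costs $O(dn^{5/8})$ per query, which is within the bound.

\emph{Accuracy.}
Suppose that a node holds $\bx_i$ and is reached by $\bq_l$.
The number of its children with the same property is Poisson with mean $M_{il}/\tau$.
If $M_{il}\ge\tau$, these nodes dominate a branching process with Poisson$(1)$ offspring.
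Its $L$th generation has mean $1$ and second moment $L+1$, so it is nonempty with probability at least $1/(L+1)$.
Thus whp every item of score at least $\tau$ is a candidate. If $\tau>1$, there is no such item.
Since $\tau<t_l+2\eps$, Lemma~\ref{lem:threshold} gives the accuracy.

\emph{Ranking cost.}
Condition on the sample, whose failure event contributes negligibly.
We have $t_l/\tau\le1-\eps$, and every score is at most $\tau/\eps$.
So the expected number of candidates from one tree, with multiplicity, is
\[
\sum_i(M_{il}/\tau)^L\le n(1-\eps)^L+\zeta n\eps^{-L}\le2ne^{-\eps L}=O(nm^{-c}).
\]

\emph{Cost of the trees.}
For a node $v$, let $I_v$ be its items, and let $Q_v$ be the set of queries that pass all the tests $q_j>t$ on the path to $v$.
The number of children of $v$ has mean at most $d/\eps$ and is independent of $I_v$ and $Q_v$.
So a node of depth less than $L$ costs $O(d(|I_v|+|Q_v|)/\eps)$ in expectation if both sets are nonempty, and nothing otherwise.

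Put $\Psi(v)=(|I_v||Q_v|)^{1-\theta}$.
For a non-negative random variable $Y$, Markov's inequality and $p(1-\theta)=(p+1)/2$ give
\[
\int_0^\infty\Pr[Y>s]^{1-\theta}\,ds\le(\Ex Y^p)^{1/p}\Big(1+\frac2{p-1}\Big)\le\frac{(\Ex Y^p)^{1/p}}\theta .
\]
Apply this to each coordinate of a uniform item of $I_v$ and of a uniform query of $Q_v$.
The expected sum of $\Psi$ over the children of $v$ is
\[
\frac{\Psi(v)}\tau\sum_j\int_0^\infty\Pr[x_j>s]^{1-\theta}ds\int_0^\infty\Pr[q_j>t]^{1-\theta}dt
\le\frac{Z_p}{\tau\theta^2}\Psi(v)\le g\,\Psi(v).
\]
When both sets are nonempty, $|I_v|+|Q_v|\le2n^\theta\Psi(v)$.
Summing over the depths below $L$, the expected total of $|I_v|+|Q_v|$ over such nodes is at most
\[
2n^\theta(nm)^{1-\theta}g^L\le2nm^{1-\theta/2}\le2nm^{1-c}.
\]
There are $\tO(1)$ trees, and computing the $a_j$ takes $O(dn)$ time. \qed
\end{proof}

\textbf{Comparison to wedge sampling:}
To separate the scores $\tau$ and $\tau/4$, the bound of~\cite{LP} uses $\Theta(\tau^{-1}\log n\sum_i\bx_i\cdot\bq)$ samples.
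This is at least linear in $n$ when the average score is $\Omega(\tau)$.
For $m=n$ and $Z_p=O(\tau)$, Theorem~\ref{thm:online} uses a polynomially sublinear number of inner products per query, whatever the average score.

\section{Limits of Budgeted MIPS}

This section shows that a power of $\spn W$ is the right assumption.
Let $\omega:(0,1]\to(0,1]$ be nondecreasing.
Say that $M$ has \emph{modulus $\omega$} if
\[
\ip W{M'}\le\|W\|_1\;\omega\big(\min(1,\spn W/\|W\|_1)\big)
\]
for every submatrix $M'$ and every $W\ne0$.
The modulus $\omega(\lambda)=\lambda^\theta$ implies $\Gamma_\theta(M)\le1$, so Theorem~\ref{thm:main} applies to it.

\begin{theorem}\label{thm:hard}
Assume SETH, and let $\omega(\lambda)=\lambda^{o(1)}$ as $\lambda\to0$.
There is $\eps>0$ such that, for every $c>0$, no $O(n^{2-c})$-time algorithm finds $\eps$-accurate top-$1$ answers for all $n\times n$ score matrices of modulus $\omega$.
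This holds even for non-negative vectors of dimension $O(\log^2n)$.
\end{theorem}

\begin{proof}
We use a theorem of Chen~\cite{Chen}.
Under SETH, for $d=\lceil\log^2n\rceil$ and $2\le t=(d/\log n)^{o(1)}$, no $n^{2-\Omega(1)}$-time algorithm approximates within a factor $t$ the largest inner product between two sets of $n$ vectors in $\{0,1\}^d$.
Take $t=\max(2,1/\omega(d^{-2}))$.
Choose an integer $C$ with $\lambda^{3/4}\le C\omega(\lambda)$ on $(0,1]$, and let $\eps=1/(7C)$.
Suppose that an algorithm as in the statement exists, with $c\le1$.

Let $\tau\ge1$ be the largest entry of a Boolean instance, and call an entry \emph{heavy} if it exceeds $\tau/t$.
It suffices to evaluate some heavy entry, since we output the largest entry seen.
First evaluate $\lceil\sqrt n\rceil$ random entries of every row and column.
Whp this finds a heavy entry if some row or column has more than $n^{0.55}$ of them, so assume that none does.

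Partition the rows and the columns randomly into groups of size $b=\lfloor n^{1/5}\rfloor$, padding with zero vectors.
Fix an entry equal to $\tau$, and let $B$ be its block.
The expected number of other heavy entries in $B$ is $O(n^{0.55}b/n+n^{1.55}b^2/n^2)=o(1)$.
So with probability $1-o(1)$ we have $B/\tau=S+N$, where $S$ has a single nonzero entry $1$ and $|N_{il}|\le1/t$.

We have $\Gamma_1(S)\le1$, and $\Gamma_1(B/\tau)\le\sqrt d$ by Lemma~\ref{lem:scale}.
Hence $\Gamma_1(N)\le2\sqrt d$.
For a submatrix $B'$ of $B$ and $\lambda=\spn W/\|W\|_1\le1$, it follows that
\[
\frac{\ip W{B'/\tau}}{\|W\|_1}\le\lambda+\min(1/t,\,2\sqrt d\,\lambda)\le3C\omega(\lambda).
\]
In the last step we use $1/t\le\omega(\lambda)$ if $\lambda\ge d^{-2}$, and $\sqrt d\,\lambda\le\lambda^{3/4}$ otherwise.
For $\lambda>1$ the left side is at most $1\le C\omega(1)$.
Thus $B/(3C\tau)$ has modulus $\omega$.
An $\eps$-accurate answer for the column of the fixed entry has score at least $4\tau/7$, so it is heavy.

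Run the assumed algorithm, with its time limit, on every block and for every guess $\tau\in\{1,\dots,d\}$, and evaluate the returned entries.
The total time is $\tO(n^{3/2}+(n/b)^2b^{2-c})=n^{2-\Omega(1)}$, contradicting Chen's theorem. \qed
\end{proof}

The constant modulus $\omega=1$ says only that all scores lie in $[-1,1]$.
So Theorem~\ref{thm:main} fails at $\theta=0$, and Theorem~\ref{thm:online} fails at $p=1$, unless SETH is false.
We also obtain the dichotomy.

\begin{corollary}\label{cor:lattice}
Let $E$ be a Banach lattice, and consider $n\times n$ score matrices that are $E$-bounded and have $d=n^{o(1)}$.
\begin{enumerate}
\item[(a)] If $E$ does not contain the $\ell_1^N$ uniformly, then for every fixed $\eps>0$ and all $k\le\sqrt n$, $\eps$-accurate answers can be found whp in time $n^{2-\Omega(1)}$.
\item[(b)] Otherwise, under SETH, this is impossible for some $\eps>0$, even with $k=1$.
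\end{enumerate}
\end{corollary}

\begin{proof}
In case (a), $E$ is $\theta$-curved for some $\theta>0$, so Theorem~\ref{thm:main} applies.
In case (b), choose $e_1,\dots,e_n\in E$ with $\frac12\sum|y_i|\le\|\sum y_ie_i\|\le\sum|y_i|$ for all real $y_i$.
Let $M$ have entries in $[-1,1]$.
The functional $e_i\mapsto M_{il}/2$ has norm at most $1$ on the span of the $e_i$, and it extends to $E$ by Hahn--Banach.
So $M/2$ is $E$-bounded, and Theorem~\ref{thm:hard} with $\omega=1$ applies. \qed
\end{proof}

\section{Conclusions}

For a batch of queries, any power-type curved geometry can replace the Euclidean one in the guarantee of budgeted MIPS, and the algorithm does not have to know it.
Under SETH no subpolynomial modulus is enough, and for Banach lattices the only obstruction is $\ell_1$.
For non-negative lattice inputs, recursive wedge sampling gives an amortized guarantee of the same kind online.

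Two questions remain.
We do not know whether Theorem~\ref{thm:main} has an online version for signed inputs.
We also do not classify individual spaces that are not lattices, are not $\theta$-curved for any $\theta>0$, and do not contain the $\ell_1^N$ uniformly.

\end{document}
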